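# Instance-Optimality Without Model Estimation: Least Favorable Models in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose algorithms that are instance-optimal in finite time estimate the whole environment, so their lower-order terms grow with the covering number of the model class. This excludes value function approximation, where the learner has a small set of hypotheses and the remaining structure (dynamics, noise, contexts) is a nuisance of arbitrary size.

We show that the nuisance need not be estimated when the models compatible with each hypothesis form a convex set. Select one model for each hypothesis $\theta\in\Theta$. If every finite class obtained in this way admits regret $c_\theta\log T_0$ at one horizon $T_0$, then a single algorithm has regret $(1+\varepsilon)c_\theta\log T$ on the full class at every horizon. The lower-order term scales with $\log|\Theta|\cdot\log^2T_0$, and the bound holds even if the nuisance changes adversarially.

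The optimal constant is the largest Graves-Lai coefficient among the models compatible with $\theta$. We give finite-time upper and lower bounds in terms of one program, without covering, smoothness or likelihood-ratio assumptions. For reinforcement learning with a finite, realizable value class and gap conditions, these bounds do not depend on the number of states.

## 1 Introduction

Graves and Lai (1997) identified the best coefficient of $\log T$ in the regret on each instance of a decision making problem. Wagenmaker and Foster (2023) made this theory non-asymptotic for general model classes. Their algorithm estimates the model and then learns how to explore it, at a cost governed by the Allocation-Estimation Coefficient (AEC) and the log-covering number of the class.

Much of the theory of function approximation is designed to avoid model estimation. With a value class $\mathcal F$ of low Bellman rank, for example, the sample complexity scales with $\log|\mathcal F|$ however complex the dynamics are (Jiang et al., 2017; Du et al., 2021). Wagenmaker and Foster leave such settings to future work. We ask what the optimal regret is when the model is too large to estimate, and how soon it can be attained.

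**Contributions.** We prove that a learner who knows only the hypothesis class does essentially as well as one who is told the least favorable model for each hypothesis. We identify the resulting constant, give an algorithm that attains it, and prove matching finite-time lower bounds. To our knowledge, these are the first regret bounds with a sharp constant for general value function approximation.

### 1.1 Interactive Decision Making

We use the framework of Foster et al. (2021). There is a finite decision space $\Pi$ and a finite outcome space $\mathcal Z$, and each outcome includes a reward in $[0,1]$. None of our finite-time bounds depends on $|\Pi|$ or $|\mathcal Z|$. A model $M$ assigns an outcome distribution $M(\pi)$ to each decision. Its mean reward is $V^M(\pi)$, and its gap is $\Delta^M(\pi)=\max_{\pi'}V^M(\pi')-V^M(\pi)$.

**Assumption 1.1 (Convex hypotheses).** The class is $\mathcal M=\bigcup_{\theta\in\Theta}\mathcal M_\theta$ with $\Theta$ finite. Each *cell* $\mathcal M_\theta$ is nonempty, compact and convex, and a decision $\pi_\theta$ is optimal for all of its models.

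This assumption holds throughout. Cells may overlap, and singleton cells give ordinary finite classes. Let $\Pi_\Theta=\{\pi_\theta:\theta\in\Theta\}$, and assume $|\Pi_\Theta|\ge2$. Write
$$\Theta_\pi=\{\theta:\pi_\theta=\pi\},\qquad \mathcal M^{\rm alt}(\pi)=\bigcup_{j\notin\Theta_\pi}\mathcal M_j .$$
A *selection* is a family $(M_\theta)_{\theta\in\Theta}$ with $M_\theta\in\mathcal M_\theta$.

In round $t$, an *environment of type $\theta$* chooses $M^t\in\mathcal M_\theta$ as a function of the previous rounds. The learner draws $\pi^t$ and observes $z^t\sim M^t(\pi^t)$. The expected regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta^{M^t}(\pi^t).$$
We write $\mathrm{Reg}^M(T)$ for the *stationary* environment $M^t\equiv M$.

Some results use a gap condition. Let $D_H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

**Assumption 1.2 (Weak gap).** There is $\gamma\in(0,1]$ with the following property. For all $\pi^\circ\in\Pi_\Theta$, all $M,\widetilde M$ in the convex hull of $\bigcup_{\theta\in\Theta_{\pi^\circ}}\mathcal M_\theta$, all $M'\in\mathcal M^{\rm alt}(\pi^\circ)$ and all $\pi\in\Pi$,
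$$\Delta^M(\pi)+D_H^2(M(\pi),\widetilde M(\pi))\ge\gamma\,\Delta^{\widetilde M}(\pi),\tag{1}$$
$$\Delta^M(\pi)+\Delta^{M'}(\pi)+D_H^2(M(\pi),M'(\pi))\ge\gamma .\tag{2}$$

Both inequalities hold if every model has a unique optimal decision and minimum gap at least $\gamma$. They also hold in reinforcement learning problems where the minimum gap over all policies is arbitrarily small (Section 2.3).

### 1.2 Background: Instance-Optimality

An *allocation* is a vector $\eta\in\mathbb R_+^\Pi$. We extend functions of $\pi$ linearly to allocations. For a divergence $D$, we write $D^\eta(M\|M')=\sum_\pi\eta(\pi)D(M(\pi)\|M'(\pi))$. The Graves-Lai coefficient of $M\in\mathcal M_\theta$ is
$$\mathsf g(M)=\inf\big\{\Delta^M(\eta):\ D^\eta_{\rm KL}(M\|M')\ge1\ \ \forall M'\in\mathcal M^{\rm alt}(\pi_\theta)\big\}.\tag{3}$$

Under (2), an alternative that shares an optimal decision with $M$ can be ruled out at no cost, so (3) agrees with the usual definition. An algorithm with subpolynomial regret on every model then has $\mathrm{Reg}^M(T)\ge(\mathsf g(M)-o(1))\log T$.

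### 1.3 A Motivating Example

The informative-arm phenomenon of Wagenmaker and Foster appears as soon as the noise is left unmodeled.

**Example 1.1 (A quiet context).** There are $N$ equally likely contexts and two actions. Action 1 pays $1/2$. In every context, action 2 has mean $1/2-\delta$ under one hypothesis and $1/2+\delta$ under the other, where $\delta\le1/4$. Its reward distribution on $\{0,1/2-\delta,1\}$ is otherwise arbitrary.

Consider the first hypothesis. If $M_0$ has Bernoulli rewards, then $\mathsf g(M_0)\asymp1/\delta$. Let $M_x$ agree with $M_0$, except that action 2 is noiseless in context $x$. One play there yields at least $\log\frac{1+2\delta}{1-2\delta}\ge4\delta$ nats, so $\mathsf g(M_x)\le1/4$.

Now take an algorithm with worst-case regret at most $\sqrt T$, for $T\ge\mathrm{poly}(1/\delta)$. By a standard change of measure, under $M_0$ it tries action 2 at least $k\asymp\delta^{-2}\log T$ times with probability at least $1/2$. Its runs on $M_0$ and $M_x$ can be coupled until action 2 is tried in context $x$. If $N\ge2k$, its regret on some $M_x$ is therefore $\Omega(\delta^{-1}\log T)$. ◁

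Even with two hypotheses, then, no algorithm attains $\mathsf g(M)$ on every model with lower-order terms independent of the nuisance. We aim instead for the best guarantee that can be stated in terms of the hypothesis:
$$\mathsf G(\theta)=\sup_{M\in\mathcal M_\theta}\mathsf g(M).$$

The allocation in this definition may still depend on $M$. A single allocation for the whole cell can be much more expensive, for instance when any one of many arms, but only one at a time, may be nearly optimal. To attain $\mathsf G(\theta)$, the learner must adapt to a nuisance that it cannot estimate.

### 1.4 The Finite-Scale Graves-Lai Program

For a scale $u\ge2$, define
$$D_u(P\|Q)=u\Big(1-\sum_zP(z)^{1-1/u}Q(z)^{1/u}\Big),\qquad \ell_u^M(\pi)=\Delta^M(\pi)+e^{-u}.$$
This power divergence is continuous in $(P,Q)$. Since $u(1-a^{1/u})\uparrow\log(1/a)$, it increases from $D_2=D_H^2$ to $D_{\rm KL}$ as $u\to\infty$. For $M\in\mathcal M_\theta$, set
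$$\mathsf g_u(M)=\inf\big\{\ell_u^M(\eta):\ D_u^\eta(M\|M')\ge1\ \ \forall M'\in\mathcal M^{\rm alt}(\pi_\theta)\big\},\qquad \mathsf G_u(\theta)=\sup_{M\in\mathcal M_\theta}\mathsf g_u(M).\tag{4}$$

The infimum is attained when it is finite, because $\ell_u^M\ge e^{-u}$. The program discounts two resources that (3) treats as unlimited: outcomes worth more than $u$ nats, and free plays beyond about $e^u$. Under Assumption 1.2, $\mathsf G_u(\theta)\downarrow\mathsf G(\theta)$ (Lemma A.3).

Hypotheses with the same optimal decision may call for different exploration. For a selection and a distribution $\mu$ on $\Theta$, let
$$\bar M=\sum_\theta\mu_\theta M_\theta,\qquad \mathsf I_\mu(\eta)=\sum_\theta\mu_\theta D^\eta_{\rm KL}(M_\theta\|\bar M).$$

**Definition 1.1 (Admissible prices).** A vector $c\in(0,\infty)^\Theta$ is *$u$-admissible* if for every selection, every $\pi^\circ\in\Pi_\Theta$ and every distribution $\mu$ on $\Theta_{\pi^\circ}$, some allocation $\eta\ne0$ satisfies
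$$\sum_\theta\mu_\theta\frac{\ell_u^{M_\theta}(\eta)}{c_\theta}\ \le\ \min_{j\notin\Theta_{\pi^\circ}}D_u^\eta(\bar M\|M_j)+u\,\mathsf I_\mu(\eta).\tag{5}$$

The left side converts regret into nats at price $c_\theta$. These nats must be repaid by evidence against the alternatives or by information about $\theta$. Only one model per hypothesis appears in (5). If the decisions $\pi_\theta$ are distinct, then $\mu$ is a point mass, and $c=\mathsf G_u$ is $u$-admissible whenever it is finite.

### 1.5 Main Results

Both statements below use Assumption 1.2.

**Theorem 1.1 (Least favorable models; informal version of Theorem 3.3).** *Suppose that each selection admits an algorithm, which is told the selection, with $\mathrm{Reg}^{M_\theta}(T_0)\le c_\theta\log T_0$ for all $\theta$. Then one algorithm guarantees, for all $T$, all $\theta$ and all environments of type $\theta$,*
$$\mathrm{Reg}(T)\le(1+\varepsilon)\,c_\theta\log T+\widetilde O\big(\log|\Theta|\cdot\log^2T_0\big).$$
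*Here $\widetilde O$ hides a factor $\log\log(e|\Theta|T)$ and a polynomial in $1/\varepsilon$, $1/\gamma$, $\max_\theta c_\theta$ and $\max_\theta1/c_\theta$.*

An algorithm for the full class also works on each selection, so the reduction goes in both directions. Any finite-time guarantee for finite model classes therefore yields a guarantee for classes with convex nuisance, with the same leading constant up to $1+\varepsilon$.

**Theorem 1.2 (Optimal regret; informal version of Corollaries 2.1 and 2.2 and Theorem 3.1).** *The optimal coefficient of $\log T$ over environments of type $\theta$ is $\mathsf G(\theta)$, and it can be approached for all $\theta$ at once. If the $\pi_\theta$ are distinct and $S$ rounds suffice to identify $\pi_\theta$ with constant probability, then for each $u$ there is an algorithm with*
$$\mathrm{Reg}(T)\le\mathsf G_u(\theta)\log T+O\big(S\,(u\log|\Theta|+\log(S\log eT))\big).$$
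*Conversely, an algorithm with worst-case regret at most $T^\varepsilon$ has*
$$\sup_{M\in\mathcal M_\theta}\mathrm{Reg}^M(T)\ge(1-7\varepsilon)\,\mathsf G_{(\log T)/\varepsilon}(\theta)\log T-1 .$$

In the second case, the lower-order term involves no AEC and no covering number. It depends on the ordinary sample complexity $S$ and the scale $u$.

### 1.6 Organization

Section 2 gives the algorithm, its guarantees and two applications. Section 3 gives the lower bounds and the reduction. Sections 4 and 5 discuss related work and limitations. Proofs are in the appendix.

## 2 The SBE Algorithm: Regret Bounds and Examples

### 2.1 The SBE Algorithm

The algorithm, *Search, Bet, Exploit* (SBE), takes a scale $u$, a $u$-admissible vector $c$ and a searcher. Write $s=1/u$, and let $\mathbb E_{p,M}$ denote expectation over $\pi\sim p$ and $z\sim M(\pi)$.

**Searcher.** A searcher of length $S$ plays at most $S$ rounds and returns an element of $\Pi_\Theta$. It is *valid* for an environment of type $\theta$ if it returns $\pi_\theta$ with probability at least $63/64$.

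**Certifier.** Each $\pi^\circ\in\Pi_\Theta$ has its own certifier. Its state consists of a distribution $q$ on $\Theta_{\pi^\circ}$, initially uniform, and an evidence value $B_j$ for each $j\notin\Theta_{\pi^\circ}$, initially zero. Let $w$ be the probability vector with $w_j\propto e^{-sB_j}$.

A *move* consists of:

- a full-support distribution $p$ on $\Pi$;
- real-valued bets $y_j(\pi,z)$ for $j\notin\Theta_{\pi^\circ}$;
- full-support distributions $q'(\pi,z)$ on $\Theta_{\pi^\circ}$.

Against a selection and a distribution $\mu$ on $\Theta_{\pi^\circ}$, the move has loss
$$\begin{aligned}F={}&\sum_{\theta\in\Theta_{\pi^\circ}}\mu_\theta\Big(\frac{\ell_u^{M_\theta}(p)}{c_\theta}-u\,\mathbb E_{p,M_\theta}\log\frac{q'_\theta}{q_\theta}\Big)\\&+u\sum_{j\notin\Theta_{\pi^\circ}}w_j\Big((1-s)\,\mathbb E_{p,\bar M}\,e^{-sy_j}+s\,\mathbb E_{p,M_j}\,e^{(1-s)y_j}-1\Big).\end{aligned}\tag{6}$$

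On its $n$th call, the certifier picks a move with worst-case loss at most $2^{-n-1}$. Such a move exists by Lemma B.1. It plays $\pi\sim p$, observes $z$, and updates $q\leftarrow q'(\pi,z)$ and $B_j\leftarrow B_j+b_j(\pi,z)$, where
$$b_j=(1-s)y_j-\log Z_j,\qquad Z_j=\max_{M'\in\mathcal M_j}\mathbb E_{p,M'}\,e^{(1-s)y_j}.\tag{7}$$

> **Algorithm 1 (SBE).** Let $L_t=\log t+2\log\log(et)$. For epochs $k=1,2,\dots$:
>
> 1. *Search.* Run the searcher afresh. Let $\hat\pi_k$ be a most frequent element among its $k$ outputs so far.
> 2. Repeat the following until $2^k$ certifier calls have been made in this epoch, with $t$ denoting the current round.
>    - *Exploit.* If the certifier of $\hat\pi_k$ has $\min_jB_j\ge L_t$, play $\hat\pi_k$.
>    - *Bet.* Otherwise, call that certifier.

### 2.2 Regret Bounds

**Theorem 2.1 (Regret bound for SBE).** *Let $c$ be $u$-admissible, and put $R=c_\theta(L_T+2u\log|\Theta|)$. If the searcher is valid for a stationary $M\in\mathcal M_\theta$, then for all $T$,*
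$$\mathrm{Reg}^M(T)\le R+2S\big(u+\log(R+3)\big)+2 .$$
*If the searcher is valid for all environments of type $\theta$, the bound holds for all of them.*

**Corollary 2.1 (Distinct decisions).** *Suppose that the $\pi_\theta$ are distinct and the searcher is valid for every $M\in\mathcal M$. Then $\mathsf G_u(\theta)\le5S$ for all $u\ge2$, and SBE with $c=\mathsf G_u$ satisfies, for all $M\in\mathcal M_\theta$,*
$$\mathrm{Reg}^M(T)\le\mathsf G_u(\theta)\log T+O\big(S\,(u\log|\Theta|+\log(S\log eT))\big).$$

When hypotheses share decisions, nearly the same prices are admissible at a larger scale.

**Proposition 2.1 (Shared decisions).** *Let $\varepsilon\in(0,1/6]$, $u_0\ge2$ and $N=\max_\pi|\Theta_\pi|$. Let $c_\theta\in[\underline c,n]$ with $\underline c\le1\le n$. Suppose that each $M\in\mathcal M_\theta$ has an allocation that is feasible in (4) at scale $u_0$, has cost at most $c_\theta$, and has mass at most $n$ outside $\pi_\theta$. Then $(1+6\varepsilon)c$ is $u$-admissible for*
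$$u=48\,(n/\underline c)^4\,Nu_0/\varepsilon^3 .$$

**Corollary 2.2 (The optimal constant).** *Under Assumption 1.2, for each $\varepsilon>0$ there is an algorithm with $\mathrm{Reg}(T)\le(\mathsf G(\theta)+\varepsilon)\log T+O(\log\log T)$, uniformly over $\theta$ and environments of type $\theta$. Every algorithm with $\sup_{M\in\mathcal M}\mathrm{Reg}^M(T)\le T^{o(1)}$ has*
$$\liminf_{T\to\infty}\ \sup_{M\in\mathcal M_\theta}\frac{\mathrm{Reg}^M(T)}{\log T}\ge\mathsf G(\theta).$$

### 2.3 Application: Reinforcement Learning with Value Function Approximation

An episode is a trajectory $(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$. Observations come from a finite layered set, actions from a finite set, and rewards from a finite subset of $[0,1/H]$. A *process* specifies the law of $x_1$, and the law of $(r_h,x_{h+1})$ given the trajectory up to $a_h$. It is thus an MDP whose state is the history. Decisions are deterministic history-dependent policies.

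Let $\mathcal F$ be a finite class of functions $f(x,a)\in[0,1]$, with $f=0$ at step $H+1$. A process *realizes* $f$ if, on every reachable history,
$$\mathbb E\big[r_h+\max_af(x_{h+1},a)\mid x_1,a_1,r_1,\dots,x_h,a_h\big]=f(x_h,a_h).$$
In other words, its optimal value function is $f$.

Assume that for each $f$ and $x$, the greedy action $\pi_f(x)$ beats every other action by at least $\mathsf{gap}>0$. Let $\mathcal M_f$ consist of the processes that realize $f$ and in which every greedy policy $\pi_{f'}\ne\pi_f$ has gap at least $\Delta_0>0$. We discard empty cells and impose no other condition on the dynamics or the noise.

**Proposition 2.2.** *These cells satisfy Assumptions 1.1 and 1.2 with $\gamma=\mathsf{gap}\cdot\Delta_0/2$.*

The optimal constant for this problem is therefore $\mathsf G(f)$. By Theorem 1.1, its finite-time regret reduces to that of model-based problems with only $|\mathcal F|$ candidate MDPs.

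If the greedy policies are distinct, Corollary 2.1 turns any PAC algorithm that outputs a greedy policy into one with a sharp constant. For example, suppose that $\mathcal F$ is a linear $Q^\star/V^\star$ class with bounded $d$-dimensional features. Every process in $\mathcal M$ then belongs to a bilinear class, and the algorithm of Du et al. (2021) returns a $\Delta_0/2$-optimal greedy policy after $\mathrm{poly}(d,H,\Delta_0^{-1},\log|\mathcal F|)$ episodes. For $M\in\mathcal M_f$, we obtain
$$\mathrm{Reg}^M(T)\le\mathsf G_u(f)\log T+\mathrm{poly}(d,H,\Delta_0^{-1},\log|\mathcal F|)\cdot(u+\log\log eT).$$

### 2.4 Application: Contextual Bandits with an Unknown Context Distribution

The cells can be refined. When the Graves-Lai value has convex sublevel sets, this gives optimality on each individual model.

Consider $A$ actions and Bernoulli rewards with means $f(x,a)\in[1/4,3/4]$, where $f$ lies in a finite class $\mathcal F$ with distinct greedy policies. The context distribution $\nu$ is an unknown member of a compact convex set. Assume that for each $(f,\nu)$, every other greedy policy has gap at least $\Delta_0$. Let $\mathsf g^{(n)}(M)$ be the value of (3) over allocations of total mass at most $n$.

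**Corollary 2.3.** *For $n\ge2A/\Delta_0^2$ and $\varepsilon\in(0,1/6]$, there is an algorithm such that for every model $M$ in this class,*
$$\mathrm{Reg}^M(T)\le(1+O(\varepsilon))\big(\mathsf g^{(n)}(M)+\varepsilon\big)\log T+\mathrm{poly}(n,\varepsilon^{-1},\log|\mathcal F|,\log\log eT).$$

The contextual bandit result of Wagenmaker and Foster (2023) takes $\nu$ as known. It also scales with the inverse minimum gap over all policies, which is at least the number of contexts.

### 2.5 Overview of Analysis

The normalization (7) makes $e^{B_j}$ a supermartingale in every environment of type $j$. Exploitation is therefore safe without a union bound over models.

The weights $w$ focus the bets on alternatives that have little evidence against them. This is how the algorithm adapts to the nuisance. For fixed weights, the loss (6) is affine in the variables $(\mu_\theta,\mu_\theta M_\theta,M_j)$. By the minimax theorem, the learner does as well as if the selection had been announced, and Definition 1.1 covers that case.

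Each unit of regret is then charged to an increase in $\log q_\theta$ or in a soft minimum of the $B_j$. Both quantities are bounded above whenever the certifier is called.

## 3 Lower Bounds and the Reduction to Least Favorable Models

Assumption 1.2 holds throughout this section.

### 3.1 Main Results

The finite-scale program is a lower bound on each model.

**Theorem 3.1 (Finite-time lower bound).** *Let $\varepsilon\in(0,1/7)$, $T^\varepsilon\ge4/(\varepsilon\gamma)$ and $u=(\log T)/\varepsilon$. If an algorithm has $\mathrm{Reg}^{M'}(T)\le T^\varepsilon$ for all $M'\in\mathcal M$, then for all $M\in\mathcal M$,*
$$\mathrm{Reg}^M(T)\ge(1-7\varepsilon)\,\mathsf g_u(M)\log T-1 .$$

Admissibility is also necessary, even for learners that are told the selection. Let $c_\theta\in[\underline c,\bar c]$ with $\underline c\le1\le\bar c$, and put $\kappa=\bar c/(\underline c\,\gamma)$.

**Theorem 3.2 (Necessity of admissibility).** *Let $\varepsilon\in(0,1/100]$, and let $T_0\ge3$ satisfy $T_0^\varepsilon\ge8\kappa^2\varepsilon^{-1}\log T_0$. Suppose that each selection admits an algorithm with $\mathrm{Reg}^{M_\theta}(T_0)\le c_\theta\log T_0$ for all $\theta$. Then:*

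1. *the prices $(1+11\varepsilon)c$ are $u$-admissible for $u=600\,\kappa^5\varepsilon^{-5}\log T_0$;*
2. *there is a searcher of length $O(\kappa^3\log T_0\cdot\log|\Theta|)$ that is valid for all environments.*

Substituting both conclusions into Theorem 2.1 gives our main theorem.

**Theorem 3.3 (Least favorable models).** *Under the hypotheses of Theorem 3.2, SBE satisfies, for all $T$, all $\theta$ and all environments of type $\theta$,*
$$\mathrm{Reg}(T)\le(1+11\varepsilon)\,c_\theta\log T+O\Big(\frac{\kappa^8}{\varepsilon^5}\,\log|\Theta|\cdot\log T_0\cdot\big(\log T_0+\log\log(e|\Theta|T)\big)\Big),$$
*where the implied constant is universal.*

### 3.2 Discussion and Interpretation

Convexity cannot simply be dropped. Take a two-armed bandit with a small gap and add a suboptimal third decision. Let it emit a symbol that is uniform on $[N]$ under one hypothesis, and uniform on an unknown half of $[N]$ under the other. Within each selection, this decision yields at least $\log2$ nats per play. On the full class, the birthday bound shows that it is useless for $T\ll\sqrt N$.

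If the environment may redraw its model at random in every round, a cell and its convex hull are equivalent. Convexity is then no restriction.

## 4 Additional Related Work

**Instance-optimality.** The closest work is Wagenmaker and Foster (2023), and we follow its division into exploration and test-based exploitation. That paper and Dong and Ma (2022) estimate the model. Tirinzoni et al. (2020) and Kirschner et al. (2021) give finite-time results for linear bandits. Jun and Zhang (2020) and Marinov et al. (2022) exhibit unavoidable lower-order terms. Solving the Graves-Lai program as a repeated game appears in Degenne et al. (2020), and the separation of search from verification appears in Karnin (2016).

**Avoiding model estimation.** Our update of $q$ is an instance of exploration by optimization and the algorithmic information ratio (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). Chen and Rakhlin (2025) and Liu et al. (2025a) introduced the setting in which an adversary is confined to one of finitely many sets of models. They obtained minimax bounds that scale with $\log|\Theta|$; see also Liu et al. (2025b). The searcher in Theorem 3.2 uses their method. These works do not address the coefficient of $\log T$. Our additions are the evidence game in (6), the condition (5) and its converse, which together preserve that coefficient.

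**Composite testing.** Least favorable pairs go back to Huber and Strassen (1973). For passive tests between convex sets, Brandão et al. (2020) show that adaptive adversaries do not change the error exponents. Our bets are related to the tests of Goldenshluger et al. (2015) and the e-variables of Grünwald et al. (2024). Saha and Ramdas (2026) study instance-optimal robust tests, and Degenne and Serré (2026) characterize when Kullback-Leibler rates are sharp for composite hypotheses. Zierahn et al. (2026) study best-arm identification under adversarial common shifts.

## 5 Discussion

Under convexity, the optimal logarithmic regret is determined by subclasses with one model per hypothesis. The same holds for the lower-order term, up to polynomial factors. Several limitations remain.

- Optimality is in general per hypothesis and worst-case over the nuisance. Example 1.1 shows that some such restriction is necessary.
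- For nonconvex structure, such as low rank with unknown features, our upper bounds apply to the convex hulls of the cells. The resulting constant need not be optimal.
- We take $\Theta$, $\Pi$ and $\mathcal Z$ finite, and we have not optimized the exponents in Theorem 3.3.
- The game (6) is convex but may be very large. We make no claim of computational efficiency.

## A Technical Tools

We use the inequalities $D_{\rm TV}^2\le D_H^2\le D_u\le D_{\rm KL}$ freely.

We also use the following case of the minimax theorem of Sion (1958). If $X$ and $Y$ are convex subsets of Euclidean spaces, $Y$ is compact, and $F$ is continuous, convex on $X$ and concave on $Y$, then $\inf_X\max_YF=\max_Y\inf_XF$.

Part (a) of the next lemma is a form of Hellinger subadditivity (Jayram, 2009).

**Lemma A.1 (Change of measure).** *Fix models $M,M'$, an algorithm and a bounded stopping time $\tau$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of the history up to $\tau$, and let $\eta$ be the expected play counts under $\mathbb P$.*

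*(a) We have $D_{\rm TV}(\mathbb P,\mathbb P')\le2\sqrt{D_2^\eta(M\|M')}$.*

*(b) Let $\varepsilon\le1/2$, $L\ge1/\varepsilon$ and $u\ge L/\varepsilon$. If an event $A$ has $\mathbb P(A)\ge1-\alpha$ and $\mathbb P'(A)\le e^{-L}$, then $D_u^\eta(M\|M')\ge(1-\alpha-4\varepsilon)L$.*

**Proof.** Let $\Lambda_t=\prod_{i\le t}M'(z^i\mid\pi^i)/M(z^i\mid\pi^i)$, and take expectations under $\mathbb P$. Fix $a>1$. Let $\sigma$ be the minimum of $\tau$ and the first time that $\Lambda_t\ge a$, and let $E=\{\Lambda_\sigma\ge a\}$. Outside $E$ we have $\sigma=\tau$.

Put $s=1/u$. Given the past and $\pi^t$, the conditional mean of $\Lambda_t^s$ is $\Lambda_{t-1}^s\big(1-sD_u(M(\pi^t)\|M'(\pi^t))\big)$. Since $\Lambda_{t-1}<a$ for $t\le\sigma$, telescoping gives
$$1-\mathbb E\Lambda_\sigma^s\le s\,a^s\,D_u^\eta(M\|M').\tag{8}$$

(a) Take $u=2$ and $a=4$. The two laws stopped at $\sigma$ have squared Hellinger distance $2(1-\mathbb E\Lambda_\sigma^{1/2})$. By (8), their total variation distance $v$ is at most $\sqrt{2D_2^\eta}$. Since $\mathbb P'(E)\ge4\mathbb P(E)$, we have $\mathbb P(E)\le v/3$.

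For any event $A$, the event $A\setminus E$ is determined at time $\sigma$. Hence $\mathbb P(A)\le\mathbb P'(A)+4v/3$, and $4\sqrt2/3<2$.

(b) Take $a=1/\varepsilon$. Since $\mathbb E\Lambda_\sigma\le1$, the probability $\beta=\mathbb P(A\setminus E)$ is at least $1-\alpha-\varepsilon$. Also $\mathbb E[\Lambda_\sigma\mathbf 1_{A\setminus E}]\le e^{-L}$.

Apply $x^s\le1-s+sx$ with $x=e^L\Lambda_\sigma$ on $A\setminus E$, and with $x=\Lambda_\sigma$ elsewhere. This gives
$$\mathbb E\Lambda_\sigma^s\le(1-s)\big(1-\beta(1-e^{-sL})\big)+2s .$$
By (8),
$$D_u^\eta\ge\varepsilon^s(1-s)\,\beta\,u(1-e^{-L/u})-1 .$$
Since $u\ge L/\varepsilon\ge\varepsilon^{-2}$, each of $\varepsilon^s$, $1-s$ and $u(1-e^{-L/u})/L$ is at least $1-\varepsilon/2$. The claim follows from $1\le\varepsilon L$. ∎

**Lemma A.2 (Triangle inequality).** *For $u\ge2$,*
$$\sqrt{D_u^\eta(M\|M')}\le\sqrt{D_u^\eta(\widetilde M\|M')}+\sqrt{u\,D_2^\eta(M\|\widetilde M)} .$$

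**Proof.** Let $s=1/u$. For $b\ge0$ and $a\in\mathbb R$, let $\phi_b(a)=(1-s)a^2+sb-|a|^{2-2s}b^s$. Then $\phi_b\ge0$, and $\sum_z\phi_{Q(z)}(\sqrt{P(z)})=sD_u(P\|Q)$.

The function $\phi_b(a)-a^2$ is concave. So for each $a$ there is $\beta$ with $0\le\phi_b(a+t)\le\phi_b(a)+\beta t+t^2$ for all $t$. This forces $\beta^2\le4\phi_b(a)$, so $\sqrt{\phi_b}$ is 1-Lipschitz. Minkowski's inequality completes the proof. ∎

**Lemma A.3.** *Under Assumption 1.2, $\mathsf G_u(\theta)$ is finite and decreases to $\mathsf G(\theta)$.*

**Proof.** By (2), the compact sets $\mathcal M_\theta$ and $\mathcal M^{\rm alt}(\pi_\theta)$ are disjoint. A large uniform allocation is therefore feasible in (4) for all $M\in\mathcal M_\theta$, which gives finiteness. Monotonicity and $\mathsf G_u\ge\mathsf G$ are immediate.

Let $c>\mathsf G(\theta)$ and $M\in\mathcal M_\theta$. Choose $\eta$ with $\Delta^M(\eta)<c$ and $D^\eta_{\rm KL}(M\|M')>1$ for every alternative $M'$. The open sets $\{M':D_u^\eta(M\|M')>1\}$ increase with $u$ and cover the compact set of alternatives. For large $u$ we thus have $\min_{M'}D_u^\eta(M\|M')>1$ and $\ell_u^M(\eta)<c$.

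Both inequalities persist in a neighborhood of $M$. Finitely many such neighborhoods cover $\mathcal M_\theta$, so $\mathsf G_u(\theta)\le c$ for large $u$. ∎

## B Proofs from Section 2

### B.1 The Certifier

**Lemma B.1.** *Let $c$ be $u$-admissible and $\zeta>0$. In every state of the certifier of $\pi^\circ$, some move has worst-case loss at most $\zeta$. For any such move, any $\theta\in\Theta_{\pi^\circ}$ and any $M\in\mathcal M_\theta$,*
$$\frac{\ell_u^M(p)}{c_\theta}\le\mathbb E_{p,M}\Big[u\log\frac{q'_\theta}{q_\theta}+\xi\Big]+\zeta,\qquad\text{where }\ \xi=u\Big(1-\sum_jw_je^{-sb_j}\Big).\tag{9}$$

**Proof.** Parametrize the opponent by $(\mu_\theta,\mu_\theta M_\theta)_{\theta\in\Theta_{\pi^\circ}}$ and $(M_j)_{j\notin\Theta_{\pi^\circ}}$. These variables range over a compact convex set. The loss $F$ is affine in them, because $\Delta^{M_\theta}(\pi)=V^{M_\theta}(\pi^\circ)-V^{M_\theta}(\pi)$.

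Parametrize moves by $p(\pi)$, $p(\pi)y_j(\pi,z)$ and $p(\pi)q'_\theta(\pi,z)$. These variables range over a convex set. In them, $F$ is a sum of affine terms and nonnegative multiples of perspectives of convex functions. It is therefore convex, and Sion's theorem applies.

Fix the opponent's choice and $p$. For $a,b\ge0$,
$$\inf_{y\in\mathbb R}\big[(1-s)ae^{-sy}+sbe^{(1-s)y}\big]=a^{1-s}b^s .$$
Letting $q'$ approach the posterior of $\theta$ under the prior $\mu$, we obtain
$$\inf_{y,q'}F=\sum_\theta\mu_\theta\frac{\ell_u^{M_\theta}(p)}{c_\theta}-u\,\mathsf I_\mu(p)-u\,D_{\rm KL}(\mu\|q)-\sum_jw_jD_u^p(\bar M\|M_j).$$
By (5), the right side is nonpositive at $p=\eta/\|\eta\|_1$. It is continuous in $p$, so its infimum over full-support $p$ is also nonpositive. This proves the first claim.

For the second, take $\mu$ to be the point mass at $\theta$, set $M_\theta=M$, and let $M_j$ attain $Z_j$. The weighted AM-GM inequality gives
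$$e^{-sb_j}=(e^{-sy_j})^{1-s}Z_j^s\le(1-s)e^{-sy_j}+sZ_j .$$
Combining this with $F\le\zeta$ yields (9). ∎

### B.2 Proof of Theorem 2.1

Call a candidate *wrong* if it differs from $\pi_\theta$. We bound four kinds of rounds.

**Calls to the correct certifier.** Let $N=|\Theta_{\pi_\theta}|$, $J=|\Theta|-N$ and $\Phi=-u\log\sum_je^{-sB_j}$. Initially $\Phi=-u\log J$, and always $\Phi\le\min_jB_j$. A call changes $\Phi$ by $-u\log\sum_jw_je^{-sb_j}$, which is at least $\xi$. Also $\xi\le u$.

Just before the last call up to time $T$, we have $\Phi<L_T$. On every path, the sum of $\xi$ over all calls is therefore at most $L_T+u\log J+u$. The terms $\log(q'_\theta/q_\theta)$ telescope to at most $\log N$, and the slacks sum to at most $1/2$.

Whether round $t$ is a call is determined before that round. We may therefore sum (9) with $M=M^t$ and take expectations:
$$\mathbb E\sum_{\text{calls}}\ell_u^{M^t}(\pi^t)\le c_\theta\big(L_T+u\log(NJ)+u+\tfrac12\big)\le R .$$
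The last step uses $NJ\le|\Theta|^2/4$ and $u\ge2$. These calls contribute regret at most $R$. Since $\ell_u\ge e^{-u}$, their expected number is at most $e^uR$.

**Calls to wrong certifiers.** If $\hat\pi_k$ is wrong, then at least half of the first $k$ searches failed. Each search fails with conditional probability at most $1/64$, so this event has probability at most $2^k64^{-k/2}=4^{-k}$. The expected number of calls to wrong certifiers is at most $\sum_k2^k4^{-k}=1$.

**Exploitation of wrong candidates.** Let $m_t$ be the number of distinct wrong candidates proposed before round $t$. Let $W_t$ be the sum of $e^{B_\theta}$ over their certifiers. Each term starts at 1 and is a supermartingale by (7). Hence
$$\mathbb EW_t\le\mathbb Em_t\le\sum_k4^{-k}=\tfrac13 .$$
Exploiting a wrong candidate in round $t$ requires $W_t\ge e^{L_t}$. The expected number of such rounds is at most $\frac13\sum_t\frac1{t\log^2(et)}\le\frac23$. Exploiting $\pi_\theta$ incurs no regret.

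**Search.** Epoch $k$ starts only after $2^k-2$ calls. The expected total number of calls is at most $e^uR+1$. By Jensen's inequality, the expected number of epochs started is at most
$$\log_2(e^uR+3)\le2\big(u+\log(R+3)\big).$$
Each search costs at most $S$. Adding the four contributions proves the theorem. ∎

### B.3 Proof of Proposition 2.1

Fix a selection, $\pi^\circ$ and $\mu$, and put $\rho=n/\underline c$. Among the hypotheses with $\mu_\theta\ge\varepsilon/(\rho N)$, let $\theta_0$ have the smallest price. Then
$$c_{\theta_0}\sum_\theta\frac{\mu_\theta}{c_\theta}\le1+\varepsilon .$$

Take the allocation assumed for $M_{\theta_0}$, add mass $n$ at $\pi^\circ$, and call the result $\eta$. Since $e^{-u}\le\varepsilon/\rho$, we have $\ell_u^{M_{\theta_0}}(\eta)\le(1+\varepsilon)c_{\theta_0}$. It follows that $\ell_u^{M_\theta}(\eta)\le3n$ for all $\theta\in\Theta_{\pi^\circ}$. The left side of (5), with prices $c$, is thus at most $3\rho$, and we are done if $\mathsf I_\mu(\eta)\ge3\rho/u$.

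Otherwise, put $h_\theta^2=D_2^\eta(M_\theta\|\bar M)$ and $h=\varepsilon/(4\rho\sqrt{u_0})$. Then
$$\sum_\theta\mu_\theta h_\theta^2\le\frac{3\rho}u=\frac{\varepsilon h^2}{\rho N},$$
so $h_{\theta_0}\le h$ and $\sum_\theta\mu_\theta h_\theta\le h$.

Mean rewards differ by at most the Hellinger distance. The allocation $\eta$ has mass at most $n$ outside $\pi^\circ$ and at least $n$ at $\pi^\circ$. Cauchy-Schwarz therefore gives $|\Delta^{M_\theta}(\eta)-\Delta^{\bar M}(\eta)|\le2\sqrt n\,h_\theta$. Hence the left side of (5) is at most
$$(1+\varepsilon)^2+4\sqrt n\,h/\underline c\le1+4\varepsilon .$$

By Lemma A.2, each alternative satisfies
$$D_u^\eta(\bar M\|M_j)\ge D_{u_0}^\eta(\bar M\|M_j)\ge(1-\sqrt{u_0}\,h)^2\ge1-\varepsilon .$$
Finally, $(1+4\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$. ∎

### B.4 Proofs of Corollaries 2.1 and 2.2

**Proof of Corollary 2.1.** Let $\eta$ be the searcher's expected play counts under $M$. For any alternative $M'$, the searcher's outputs under $M$ and $M'$ are at total variation distance at least $31/32$. Lemma A.1(a) gives $D_u^\eta(M\|M')\ge(31/64)^2$.

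Since $\ell_u^M(\eta)\le(1+e^{-2})S$, rescaling $\eta$ shows that $\mathsf g_u(M)\le5S$. Now apply Theorem 2.1 with $c=\mathsf G_u$. ∎

**Proof of Corollary 2.2.** Under uniform play, the empirical law of $(\pi,z)$ approaches the law induced by the time-averaged model. By Azuma's inequality, the convergence is uniform over environments. The averaged model lies in the true cell, and cells with different decisions are a positive distance apart. A valid searcher therefore exists.

Fix $\varepsilon'\in(0,1/6]$ and put $c_\theta=\mathsf G(\theta)+\varepsilon'$. By Lemma A.3, $c\ge\mathsf G_{u_0}$ for some $u_0$. Proposition 2.1 applies with accuracy $\varepsilon'$, $\underline c=\varepsilon'$ and $n=e^{u_0}\max\{1,\max_\theta c_\theta\}$. For small $\varepsilon'$, Theorem 2.1 gives the upper bound.

The lower bound follows from Theorem 3.1 and $\mathsf g_u\ge\mathsf g$. ∎

### B.5 Proofs for Examples

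**Proof of Proposition 2.2.** Represent a process by the probabilities of its observation and reward sequences given each action sequence. The trajectory law of each policy is linear in this array. Causality, realizability (after multiplying by the probability of the history) and the conditions on greedy policies are linear constraints. Each cell is therefore a polytope.

Fix a greedy policy $\pi^\circ$. Let $d^M(\pi)$ be the probability, under $M$ and $\pi$, that some action differs from the one prescribed by $\pi^\circ$. Coupling the two policies shows that $|V^M(\pi)-V^M(\pi^\circ)|\le d^M(\pi)$ for every process. If $M$ realizes $f$ with $\pi_f=\pi^\circ$, telescoping gives
$$V^M(\pi^\circ)-V^M(\pi)=\mathbb E\sum_h\big[\max_af(x_h,a)-f(x_h,a_h)\big]\ge\mathsf{gap}\cdot d^M(\pi).$$
By linearity, $\pi^\circ$ is optimal and $\mathsf{gap}\cdot d^M\le\Delta^M\le d^M$ on the convex hull in Assumption 1.2.

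For any event $E$, we have $Q(E)\le2P(E)+2D_H^2(P,Q)$. So for $M$ in that hull and any process $M''$,
$$d^{M''}(\pi)\le\frac2{\mathsf{gap}}\Big(\Delta^M(\pi)+D_H^2(M(\pi),M''(\pi))\Big).$$
Now (1) follows from $\Delta^{\widetilde M}\le d^{\widetilde M}$. Inequality (2) follows from $\Delta_0\le\Delta^{M'}(\pi^\circ)\le\Delta^{M'}(\pi)+d^{M'}(\pi)$. ∎

**Proof of Corollary 2.3.** Pad allocations with the optimal policy so that their mass is exactly $n$. They then induce exactly the occupancies $m\ge0$ with $\sum_am(x,a)=n\nu(x)$. By the chain rule, the closest alternatives in Kullback-Leibler divergence keep $\nu$ unchanged.

Thus $\mathsf g^{(n)}(M_{f,\nu})\le c$ if and only if some such $m$ has regret at most $c$ and satisfies
$$\sum_{x,a}m(x,a)\,\mathrm{kl}(f(x,a),f'(x,a))\ge1\qquad\text{for all }f'\ne f .$$
These constraints are linear in $(m,\nu)$, so the sublevel sets are compact and convex in $\nu$.

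For $f'\ne f$, the two functions differ by at least $\Delta_0/2$ in mean absolute value along $\pi_f$ or along $\pi_{f'}$. By Pinsker's inequality, uniform actions yield at least $\Delta_0^2/(2A)$ nats per round, so $\mathsf g^{(n)}\le n$. Uniform actions with importance weighting also give a searcher of length $O(n\log|\mathcal F|)$, by Bernstein's inequality.

Take as cells the nonempty sublevel sets at the levels $\varepsilon(1+\varepsilon)^k$, $k\ge0$, up to the first level that is at least $n$. Each $f$ has $O(\varepsilon^{-1}\log(n/\varepsilon))$ cells.

It remains to pass to a finite scale. For numbers $\rho_x\in[0,1]$, Hölder's inequality gives
$$\sum_x\nu(x)^{1-s}\nu'(x)^s\rho_x\le\Big(\sum_x\nu(x)\rho_x\Big)^{1-s}\le1-(1-s)\sum_x\nu(x)(1-\rho_x).$$
Changing $\nu$ to $\nu'$ in the alternative therefore leaves at least a fraction $1-s$ of $D_u$.

For Bernoulli means in $[1/4,3/4]$, the log-likelihood ratio $\lambda$ satisfies $u(1-e^{-\lambda/u})\ge\lambda-\lambda^2/u$ and $\mathbb E\lambda^2\le8\,\mathrm{kl}$. So an allocation feasible in (3) has $D_u^\eta\ge1-9/u$ against every alternative.

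At scale $u_0=18/\varepsilon+\log(n/\varepsilon^2)$, the allocation $(1+\varepsilon)\eta$ is feasible in (4). It has mass at most $2n$, and its cost is at most $(1+\varepsilon)^2$ times the level of the cell. Apply Proposition 2.1 with mass bound $2n$, and then Theorem 2.1 with the smallest cell containing $M$. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

Let $\eta$ be the expected play counts under $M$, and fix an alternative $M'$. Let $X$, $X'$ and $Y$ be the sums over $t\le T$ of $\Delta^M(\pi^t)$, $\Delta^{M'}(\pi^t)$ and $D_H^2(M(\pi^t),M'(\pi^t))$. By (2), $X+X'+Y\ge\gamma T$.

We claim that $D_u^\eta(M\|M')\ge(1-7\varepsilon)\log T$. This is immediate if $\mathbb E^MY\ge\log T$.

Otherwise, let $A=\{X+Y\le\gamma T/2\}$. Markov's inequality and $\log T\le T^\varepsilon/\varepsilon$ give
$$\mathbb P^M(A^c)\le\frac{2(T^\varepsilon+\log T)}{\gamma T}\le T^{2\varepsilon-1}\le\varepsilon,\qquad \mathbb P^{M'}(A)\le\frac{2T^\varepsilon}{\gamma T}\le T^{2\varepsilon-1}.$$
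Lemma A.1(b) with $L=(1-2\varepsilon)\log T\ge1/\varepsilon$ proves the claim.

Thus $\eta/((1-7\varepsilon)\log T)$ is feasible in (4). The theorem follows because
$$\ell_u^M(\eta)=\mathrm{Reg}^M(T)+Te^{-u}\le\mathrm{Reg}^M(T)+1.\qquad∎$$

### C.2 Proof of Theorem 3.2

Write $L_0=\log T_0$. The condition on $T_0$ implies $\varepsilon L_0\ge\log800$.

**Part 1: Admissibility.** Fix a selection, $\pi^\circ$ and a distribution $\mu$ on $\Theta_{\pi^\circ}$. Set
$$K=\frac{2\bar cL_0}{\varepsilon\gamma},\qquad \delta=\frac{\varepsilon^2}{10\kappa^2}.$$
Run the selection's algorithm on $\bar M$. Stop at $T_0$, or earlier as soon as $\sum_t\Delta^{\bar M}(\pi^t)\ge K$. Let $\bar{\mathbb P}$ be the law of the stopped run, and let $\eta$ be its expected play counts. For each $\theta\in\Theta$, define the following sums over the stopped run:
$$X=\sum_t\Delta^{\bar M}(\pi^t),\qquad X_\theta=\sum_t\Delta^{M_\theta}(\pi^t),\qquad Y_\theta=\sum_tD_H^2(\bar M(\pi^t),M_\theta(\pi^t)).$$
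Then $X\le K+1\le2K$. Also $X=\sum_\theta\mu_\theta X_\theta$, because $\pi^\circ$ is optimal on the support of $\mu$.

Let $C$ be the left side of (5) with prices $c$. Since $e^{-u}T_0/\underline c\le1\le\varepsilon L_0$,
$$C\le\sum_\theta\mu_\theta\frac{\bar{\mathbb E}X_\theta}{c_\theta}+\varepsilon L_0\le\frac{3K}{\underline c}=u\delta^2 .$$
So (5) holds if $\mathsf I_\mu(\eta)\ge\delta^2$, and we assume otherwise.

Let $v_\theta$ be the total variation distance between the stopped runs under $\bar M$ and $M_\theta$. By Lemma A.1(a) and Jensen's inequality,
$$\sum_\theta\mu_\theta\bar{\mathbb E}Y_\theta\le\delta^2,\qquad\sum_\theta\mu_\theta v_\theta\le2\delta .\tag{10}$$

*The cost is small.* For $\theta\in\Theta_{\pi^\circ}$, inequality (1) gives $\gamma X_\theta\le X+Y_\theta$. Hence $X_\theta\le\min\{X_\theta,2K/\gamma\}+Y_\theta/\gamma$. Changing measure in the bounded term gives
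$$\bar{\mathbb E}X_\theta\le c_\theta L_0+\frac{2Kv_\theta+\bar{\mathbb E}Y_\theta}\gamma .$$
By (10),
$$C\le(1+\varepsilon)L_0+\frac{5K\delta}{\gamma\underline c}\le(1+2\varepsilon)L_0 .$$

*The run rarely stops early.* Let $A=\{X<K\}$. On $A$ the run lasts $T_0$ rounds. For $\theta\in\Theta_{\pi^\circ}$, inequality (1) also gives $\gamma X\le X_\theta+Y_\theta$. So outside $A$, either $X_\theta\ge\bar cL_0/\varepsilon$ or $Y_\theta\ge1$.

The first event has probability at most $\varepsilon$ under $M_\theta$. Therefore $\bar{\mathbb P}(A^c)\le\varepsilon+v_\theta+\bar{\mathbb E}Y_\theta$. Averaging over $\mu$ and using (10) gives $\bar{\mathbb P}(A^c)\le2\varepsilon$.

*The evidence is large.* Fix $j\notin\Theta_{\pi^\circ}$. If $\bar{\mathbb E}Y_j\ge L_0$, then $D_u^\eta(\bar M\|M_j)\ge L_0$.

Otherwise, the event $A_j=A\cap\{Y_j\le K\}$ has $\bar{\mathbb P}(A_j)\ge1-3\varepsilon$. On $A_j$, inequality (2) gives $X_j\ge\gamma T_0-2K\ge\gamma T_0/2$. By Markov's inequality,
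$$\mathbb P^{M_j}(A_j)\le\frac{2\bar cL_0}{\gamma T_0}\le T_0^{-(1-\varepsilon)} .$$
Lemma A.1(b) with $L=(1-\varepsilon)L_0$ now gives $D_u^\eta(\bar M\|M_j)\ge(1-8\varepsilon)L_0$.

Since $(1+2\varepsilon)/(1-8\varepsilon)\le1+11\varepsilon$, inequality (5) holds with prices $(1+11\varepsilon)c$.

**Part 2: The searcher.** Fix a selection and a distribution $\mu$ on all of $\Theta$. Run the selection's algorithm on $\bar M$ for $n=\lceil512\,\bar cL_0/\gamma\rceil\le T_0$ rounds, and let $p$ be its expected empirical distribution of decisions. By Lemma A.1(a),
$$\sum_\theta\mu_\theta\Delta^{M_\theta}(p)\le\frac{\bar cL_0}n+2\sqrt{n\,\mathsf I_\mu(p)} .$$

Draw $\theta,\theta'$ independently from $\mu$. When $\pi_\theta\ne\pi_{\theta'}$, apply (2) to $(M_\theta,M_{\theta'})$ and average over $p$. Bounding the Hellinger term by the triangle inequality through $\bar M$, we get
$$\gamma\Pr(\pi_\theta\ne\pi_{\theta'})\le\frac{2\bar cL_0}n+4\sqrt{n\,\mathsf I_\mu(p)}+4\,\mathsf I_\mu(p).$$
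Let $\lambda$ be the law of $\pi_{\theta'}$, and put $u'=1028\,n/\gamma^2$. The AM-GM inequality gives
$$\sum_\theta\mu_\theta\big(1-\lambda(\pi_\theta)\big)\le\tfrac1{128}+u'\,\mathsf I_\mu(p).\tag{11}$$

Now fix a full-support distribution $q$ on $\Theta$. Consider the game with moves $(p,\lambda,q')$, where $\lambda$ is a distribution on $\Pi_\Theta$, and with loss
$$\sum_\theta\mu_\theta\Big(1-\lambda(\pi_\theta)-u'\,\mathbb E_{p,M_\theta}\log\frac{q'_\theta}{q_\theta}\Big).$$
This loss is affine in $(\mu_\theta,\mu_\theta M_\theta)$ and convex in $(p,\lambda,pq')$. As in Lemma B.1, Sion's theorem and (11) provide a move with worst-case loss at most $1/128+\zeta$, for any $\zeta>0$.

The searcher starts from uniform $q$. In each round $i\le S$ it plays such a move with $\zeta=2^{-i}$ and updates $q\leftarrow q'(\pi,z)$. It then outputs a draw from the $\lambda$ of a uniformly random round.

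In any environment of type $\theta$, the logarithms telescope to at most $\log|\Theta|$. The error probability is therefore at most
$$\frac1{128}+\frac{u'\log|\Theta|+1}S .$$
This is at most $1/64$ for $S=\lceil128(u'\log|\Theta|+1)\rceil=O(\kappa^3L_0\log|\Theta|)$. ∎
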